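# Maximum Likelihood for an Interval-Valued Response Can Be No Better than the Midpoint, with Application to Feature Screening

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Salaries in job advertisements are posted as ranges. The screening method ADD-SIS of Zhong et al. (2023) estimates salary distributions by the nonparametric maximum likelihood estimator (NPMLE), in order to extract more from a range than its midpoint does. In this article, we determine how much more it extracts. We consider noninformative ranges of unit width, placed uniformly at random around salaries in $[0,m]$, and measure error by the area between distribution functions. For $n\ge m^2$ advertisements, the worst-case error of the NPMLE has exact order $\min\{1,(m^4/n)^{1/3}\}$. The midpoint has order $1$, and the minimax order, attained by a simple binned estimator, is $(m^2/n)^{1/3}$. The cause of the gap is a bias: the NPMLE spreads out heaped salaries in order to fit noise. We give two consequences. For each tail exponent in $(4/3,2)$, there is a fixed smooth distribution with unbounded support at which the NPMLE converges polynomially more slowly than the minimax rate of its tail class. In a model with rare inactive words, ADD-SIS ranks the only active word last with probability tending to one, while the same statistic computed from midpoints ranks it first.

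**KEYWORDS:** Feature screening; Interval-valued response; Minimax rate; Turnbull estimator; Uniform deconvolution

## 1. Introduction

Online job advertisements record which skills employers want and what they will pay, but the pay is usually given as a range. To find the skill words that matter, Zhong et al. (2023) compared the salary distributions of advertisements with and without each word. Their Absolute Distribution Difference (ADD) is the area between the two distribution functions, each estimated by the NPMLE of Turnbull (1976). The familiar alternative replaces each range by its midpoint, which is known to cause bias (Law and Brookmeyer 1992). The case for the NPMLE is that it uses the whole interval. This raises a quantitative question. In the distance that defines the ADD, by how much does the NPMLE beat the midpoint, and does it recover all that the ranges contain?

There are two difficulties. The first is that the answer depends on the width of a range relative to the salary scale, and the classical theory holds this ratio fixed. That theory gives root-$n$ limits on a finite grid (Yu et al. 1998) and cube-root behavior for continuous endpoints (Groeneboom and Wellner 1992; van de Geer 1996). The closest work is Groeneboom and Jongbloed (2025), who studied the model used here. They obtained the pointwise limit law of the NPMLE when the support fits in one range, and conjectured it for a fixed longer support. Tang, Banerjee, and Kosorok (2012) let the inspection grid vary with $n$ for current status data. Xiong, Ju, and Rao (2026) tracked the support and the noise scale in upper bounds for the NPMLE under Laplace noise.

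The second difficulty is that a minimax lower bound cannot expose a defect of a particular estimator. Birgé and Massart (1993), Chatterjee (2014), and Kur et al. (2024) showed that minimum contrast and least squares estimators can be suboptimal in the loss tied to their own criterion. Kur, Putterman, and Rakhlin (2023) traced such failures to bias. We borrow from this literature the idea of comparing the best fit near the truth with the best fit far from it. In our problem the NPMLE keeps its cube-root Hellinger rate, and the loss occurs in recovering the salary distribution. For interval censoring, a failure of the NPMLE is known when continuous marks are attached (Maathuis and Wellner 2008). We know of no earlier proof of polynomial suboptimality for the ordinary univariate estimator under noninformative censoring.

This article makes three contributions, all for ranges of a common width placed uniformly at random. First, we find the worst-case error of the NPMLE and the minimax error, up to absolute constants, when salaries span $m$ widths and $n\ge m^2$. To guarantee an error of a small fraction $\varepsilon$ of a width, the NPMLE needs of order $m^4/\varepsilon^3$ advertisements, although $m^2/\varepsilon^3$ suffice. Second, we show that the loss also occurs at a single heavy-tailed distribution, with nothing depending on $n$. Third, we show that it can make ADD-SIS fail where midpoints succeed.

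Section 2 describes the model. Section 3 introduces the binned estimator and states the rates. Section 4 applies them to screening, and Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Data and Setups

### 2.1. Data

Take the width of a range as the unit of salary. The salary $Y$ has distribution function $F$, and the posted range is

$$I=(S-1,S],\qquad S=Y+U,\qquad U\sim\mathrm{Unif}[0,1),\tag{2.1}$$

where $U$ is independent of $Y$ and of any predictors. Equivalently, the employer has pay bands of unit width with a uniformly random offset, and posts the band containing $Y$. On a logarithmic scale, this describes ranges whose endpoints have a fixed ratio. We observe $n$ independent copies $I_i=(S_i-1,S_i]$.

The density of $S$ is

$$q_F(s)=F(s)-F(s-1).$$

The censoring is therefore noninformative, and the likelihood maximized by ADD-SIS is the true likelihood. We use the same letter for a distribution and its distribution function. For an integer $m\ge1$, let $\mathcal F_m$ and $\mathcal G_m$ be the sets of distributions on $[0,m]$ and on $[-1,m+1]$.

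### 2.2. Setups

Our loss is the area

$$D(F,G)=\int|F(y)-G(y)|\,dy.$$

This is the Wasserstein distance, so $D(F,G)\ge|\int\varphi\,d(F-G)|$ for every 1-Lipschitz $\varphi$.

An NPMLE $\widehat F$ is any maximizer of $\ell(G)=\sum_i\log q_G(S_i)$ over all distributions on $\mathbb R$. Our results hold for every choice of maximizer. Differentiating $\ell$ along $(1+tg)\,d\widehat F$, for bounded $g$ with $\int g\,d\widehat F=0$, gives Turnbull's self-consistency equation

$$\widehat F=\frac1n\sum_{i=1}^n\widehat F(\,\cdot\mid I_i).\tag{2.2}$$

In particular, $\widehat F\in\mathcal G_m$ when $F\in\mathcal F_m$. The midpoint estimator $\widehat F^{\rm mid}$ is the empirical distribution of the $S_i-1/2$.

For any estimator $F^*$, put $R_{m,n}(F^*)=\sup_{F\in\mathcal F_m}E\,D(F^*,F)$. Positive constants $c,C$ may change from line to line. These constants, and those implied by $\asymp$, are absolute unless stated otherwise.

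## 3. Statistical Methodology

### 3.1. A Binned Estimator

Let $\{s\}$ denote the fractional part of $s$. An advertisement with $\{S\}=u$ reveals whether $Y>j+u$ for every integer $j$. This link to current status data is known (Groeneboom and Jongbloed 2025, sec. 2), and it suggests a histogram in the spirit of Birgé (1999).

Choose positive integers $r_0,r_1,\ldots$. For $y\in[j,j+1)$ with $j\ge0$, divide $[0,1)$ into $r_j$ equal bins and let $B(y)$ be the bin containing $\{y\}$. Define

$$\widetilde F(y)=1-\frac{r_j}{n}\sum_{i=1}^n \mathrm I\big(S_i\ge j+1,\ \{S_i\}\in B(y)\big),\tag{3.1}$$

and $\widetilde F(y)=0$ for $y<0$. On $\mathcal F_m$ we take every $r_j$ equal to $\lceil(n/m^2)^{1/3}\rceil$. The function $\widetilde F$ need not be monotone. Replacing it by a nearest distribution function at most doubles its error.

### 3.2. The Exact Risk of the NPMLE

**Theorem 3.1.** *Under model (2.1), for all integers $m\ge1$ and $n\ge m^2$,*

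$$R_{m,n}(\widehat F^{\rm mid})\asymp1,\tag{3.2}$$

$$R_{m,n}(\widehat F)\asymp\min\Big\{1,\Big(\frac{m^4}{n}\Big)^{1/3}\Big\},\tag{3.3}$$

$$\inf_{F^*}R_{m,n}(F^*)\asymp R_{m,n}(\widetilde F)\asymp\Big(\frac{m^2}{n}\Big)^{1/3}.\tag{3.4}$$

The condition $n\ge m^2$ says that the ordinary sampling error $m/\sqrt n$ is at most one width. Throughout $m^2\le n\le m^4$, the NPMLE has the same worst-case order as the midpoint. At $n=m^4$, it loses a factor $n^{1/6}$ to the binned estimator.

The main point is the lower bound in (3.3), which comes from a description of the bias. Put $N=n/m$. For a positive integer $r$, we assume the following conditions.

(A1) $C_0N^{1/3}/m\le r\le N^{1/3}/C_0$.

(A2) $Y=(J+V)/r$, where $J$ is uniform on $\{0,\ldots,mr-1\}$, and $V\in[0,1)$ is independent of $J$ and has any distribution.

When $V$ is small, (A2) describes salaries heaped near the multiples of $1/r$. For $r=1$, (A1) reads $C_0^3m\le n\le m^4/C_0^3$. Define

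$$T=\{y:\operatorname{dist}(y,r^{-1}\mathbb Z)\le\eta/r\},\qquad \varphi_r(y)=\big(\operatorname{dist}(y,r^{-1}\mathbb Z)-\eta/(2r)\big)_+.$$

**Theorem 3.2.** *There are absolute constants $\eta\in(0,1/4)$, $C_0\ge1$ and $c>0$ with the following property. Under model (2.1) and Assumptions (A1) and (A2), with probability at least $1-5\exp(-cmN^{1/3})$, every NPMLE satisfies $\widehat F(T^c)>\eta$. If also $V\le\eta/2$, then on this event*

$$D(\widehat F,F)\ge\int\varphi_r\,d\widehat F\ge\frac{\eta^2}{2r}.\tag{3.5}$$

Thus a fixed fraction of the fitted mass lies away from all true salaries. Atoms are not needed, since $V$ may have a smooth density.

**Remark.** The explanation is a contest between two terms. Changing the distribution of $V$ alters $q_F$ only near the ends of the salary scale. As a result, the heaps can be gradually flattened at a cost of order $n/(mr)^2$ in log-likelihood. A flattened distribution can then be bent to follow the noise, which gains order $mN^{1/3}$. A heaped distribution gains much less, because monotonicity prevents it from bending between the heaps. The two terms balance at $1/r\asymp(m^4/n)^{1/3}$. Theorem 3.2 also extends to data containing wider or one-sided ranges; see Section S.2.

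### 3.3. A Fixed Heavy-Tailed Distribution

The unfavorable distributions above depend on $n$. Heavy tails remove this dependence. Let $\mathcal P(a,L)$ be the set of distributions on $[0,\infty)$ with $1-F(y)\le L(1+y)^{-a}$ for all $y\ge 0$.

**Theorem 3.3.** *Assume model (2.1), and fix $a\in(4/3,2)$.*

*(a) For each $L$, the estimator (3.1) with $r_j=\lceil n^{1/3}/(j+1)\rceil$ satisfies*

$$\sup_{F\in\mathcal P(a,L)}E\,D(\widetilde F,F)=O\big(n^{-\min\{1/3,\,1-1/a\}}\big).$$

*(b) There are $L<\infty$, $c_a>0$ and a single $F\in\mathcal P(a,L)$, having a density with bounded derivatives of all orders, such that*

$$\Pr\big\{D(\widehat F,F)\ge c_an^{-a/(4+a)}\big\}\to1.$$

For these values of $a$, we have $a/(4+a)<\min\{1/3,1-1/a\}$. At $a=3/2$, for example, the NPMLE converges no faster than $n^{-3/11}$, while the binned estimator has error $O(n^{-1/3})$ over the whole class.

## 4. An Application

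Let $X_1,\ldots,X_p$ be binary word indicators. Let $F_{+k}$ and $F_{-k}$ be the distributions of $Y$ given $X_k=1$ and $X_k=0$. Put

$$\omega_k=D(F_{+k},F_{-k}),\qquad \widehat\omega_k=D(\widehat F_{+k},\widehat F_{-k}).$$

ADD-SIS ranks words by $\widehat\omega_k$. Zhong et al. divide by a factor common to all words, and use a Riemann sum over the observed endpoints. That sum is a limit of the integrals above, obtained by moving fitted mass toward the left end of each gap between consecutive endpoints. Our bounds hold simultaneously for all maximizers, so they cover it.

**Theorem 4.1.** *Assume model (2.1), and put $\delta=\eta^2/8$.*

*(a) Let $m\to\infty$ through even integers, with $n=m^5$, $p\ge2$ and $\log p=o(m)$. There are models with $F\in\mathcal F_m$ in which $X_1$ is the only active word, $\Pr(X_1=1)=1/2$, $\omega_1=\delta$, and each other word has frequency $m^{-2}$, such that the following holds with probability tending to one. ADD-SIS ranks $X_1$ last. If $\widehat F$ is replaced by $\widehat F^{\rm mid}$ or by $\widetilde F$, the same procedure ranks $X_1$ first.*

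*(b) Let $m=l^3$ and $n=m^3$, where the integer $l\to\infty$. There are models with $F\in\mathcal F_m$ and $\Pr(X_1=1)=1/2$ in which $\omega_1=1/l\to0$, but $\Pr(\widehat\omega_1\ge\eta^2/4)\to1$.*

Part (a) is not the usual extra noise of a rare word, since the midpoint statistic uses the same subsamples and succeeds. Part (b) shows that the bias also affects balanced words.

After division by the salary scale, the signal in (a) has order $n^{-1/5}$, and $\log p=o(n^{1/5})$. These orders meet the signal and dimension conditions of Theorem 3.1 of Zhong et al. There is no contradiction, because that theorem concerns endpoints on a fixed finite grid. The example shows that those two conditions alone do not guarantee sure screening for continuous endpoints and rare words.

## 5. Conclusion and Discussion

For randomly placed ranges of a common width, we have determined the worst-case order of what the NPMLE gains over the midpoint. It gains nothing in order until $n$ reaches $m^4$, whereas the data permit a gain from $n=m^2$ onward. The binned estimator attains the best possible order without iteration.

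These are worst-case statements in an idealized model. Our constants are far from sharp, so the theorems do not measure the bias in any particular dataset. They also leave open the conjecture of Groeneboom and Jongbloed (2025), which concerns a fixed positive density on a bounded support.

Two questions remain. We expect, but have not proved, that for $r=1$ and $m\ll n\ll m^4$ the fractional part of a salary drawn from $\widehat F$ becomes uniform, whatever the distribution of $V$. It would also be useful to know whether continuously varying widths make the NPMLE optimal again.

## Supplementary Materials

### S.1. Entropy Bounds

Write $h(q,q')=\|\sqrt q-\sqrt{q'}\|_2$. Let $H(u,\mathcal Q)$ be the logarithm of the least number of brackets of $h$-width at most $u$ that cover $\mathcal Q$. We use three published results.

(i) *Wong and Shen (1995, Theorem 1).* There are absolute constants $c_1,\ldots,c_4>0$ with the following property. Suppose the $S_i$ are iid with density $q_0$, and a class $\mathcal Q$ of densities satisfies

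$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}H^{1/2}(u/c_3,\mathcal Q)\,du\le c_4\sqrt n\,\epsilon^2.$$

Then, outside an event of outer probability at most $4e^{-c_2n\epsilon^2}$, every $q\in\mathcal Q$ with $h(q,q_0)\ge\epsilon$ has $\prod_i(q/q_0)(S_i)<e^{-c_1n\epsilon^2}$.

(ii) *van der Vaart and Wellner (1996, Theorem 2.7.5), rescaled.* Nondecreasing functions with values in $[0,M]$, on a set of Lebesgue measure $\lambda$, have $L^2$ bracketing entropy at most $CM\sqrt\lambda/u$.

(iii) *McDiarmid (1989).* Suppose that changing one of $n$ independent observations changes $\Xi$ by at most $b$. Then $\Xi-E\Xi$ and $E\Xi-\Xi$ each exceed $t$ with probability at most $\exp\{-2t^2/(nb^2)\}$.

**Lemma S.1.** *There is an absolute $C_1\ge1$ with the following property. Suppose that $H(u,\mathcal Q)\le A/u$ for $0<u\le C_1\epsilon$, and that $n\epsilon^3\ge C_1A$. Then each of the following holds with probability at least $1-4e^{-cn\epsilon^2}$.*

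*(a) Every $q\in\mathcal Q$ with $\prod_i(q/q_0)(S_i)\ge1$ has $h(q,q_0)<\epsilon$.*

*(b) If $\epsilon^2\le1/2$, then $\sup_{q\in\mathcal Q}\sum_i\log(q/q_0)(S_i)\le2n\epsilon^2$.*

*Proof.* The integral in (i) is at most $C\sqrt{A\epsilon}$, which gives (a). For (b), adjoin a point $*$ to the sample space and replace each $q$ by $q'=(1-\epsilon^2)q+\epsilon^2\delta_*$. The entropy does not increase, and $h(q',q_0)\ge\epsilon$ for every $q$. By (a), with the stated probability, $(1-\epsilon^2)^n\prod_i(q/q_0)(S_i)<1$ for all $q$. Finally, $-\log(1-\epsilon^2)\le2\epsilon^2$. ∎

**Lemma S.2.** *For all $u>0$, $\eta\in(0,1/4)$ and integers $m,r\ge1$,*

$$H(u,\{q_G:G\in\mathcal G_m\})\le Cm/u,\tag{S.1}$$

$$H(u,\{q_G:G\in\mathcal G_m,\ G(T^c)\le\eta\})\le Cm\big(\sqrt\eta/u+\sqrt{r/u}\big).\tag{S.2}$$

*Proof.* Let $G$ be a measure on $[-1,m+1]$ of mass at most $\mu\le1$, and put $g_j=G(j,j+1]$. For $s\in[j,j+1]$,

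$$q_G(s)=G(s-1,j]+G(j,s].$$

Thus $\sqrt{q_G}$ is the Euclidean norm of a vector with two monotone coordinates. Its variation on $[j,j+1]$ is at most $\sqrt{g_{j-1}}+\sqrt{g_j}$. At most $m+3$ of the $g_j$ are nonzero, so its total variation is at most $4\sqrt{m\mu}$. It vanishes outside $\Omega=[-1,m+2]$, which has length at most $4m$.

Write $\sqrt{q_G}=f_1-f_2$, using its positive and negative variations. These are nondecreasing, take values in $[0,4\sqrt{m\mu}]$, and are constant on every interval on which $q_G$ is constant. By (ii), the class of such $q_G$ has entropy at most $Cm\sqrt\mu/u$. Taking $\mu=1$ proves (S.1).

For (S.2), let $G_1$ and $G_2$ be the restrictions of $G$ to $T$ and $T^c$. Brackets for $q_{G_1}$ and $q_{G_2}$ can be added, and their squared $h$-widths are subadditive. The class of $q_{G_2}$ has entropy at most $Cm\sqrt\eta/u$ by the preceding bound.

It remains to bracket the functions $f_1,f_2$ belonging to $G_1$. The set $T\cap\Omega$ has measure at most $8\eta m$, so (ii) again gives entropy at most $Cm\sqrt\eta/u$ there.

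Since $T$ is invariant under integer shifts, $q_{G_1}$ is constant on each of the $K\le4rm$ components of $T^c\cap\Omega$. On this set each $f_i$ is therefore a nondecreasing vector with $K$ entries in $[0,4\sqrt m]$. Rounding to multiples of $u/(2\sqrt m)$ gives brackets of width at most $u$. With $M=\lfloor8m/u\rfloor$, their number is at most

$$\binom{K+M}{K}=\sum_i\binom Ki\binom Mi\le\sum_i\frac{(KM)^i}{(i!)^2}\le e^{2\sqrt{KM}}\le e^{12m\sqrt{r/u}}.$$

Combining the brackets and rescaling $u$ proves (S.2). ∎

### S.2. Proof of Theorem 3.2

We first construct a flattened distribution with a high likelihood. Put $\theta=1/500$.

**Lemma S.3.** *Assume (A1) with $C_0\ge16/\theta$, and (A2). With probability at least $1-\exp(-cmN^{1/3})$, some $G\in\mathcal F_m$ has $\ell(G)-\ell(F)\ge\theta^2mN^{1/3}$.*

*Proof.* Put $K=\lceil N^{1/3}\rceil$. Assumption (A1) gives $m\ge C_0^2$ and $N^{1/3}\ge C_0$. It follows that

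$$K\ge4,\qquad N\le K^3\le8N,\qquad \frac4{mr}\le\frac{\theta}{2K}.$$

*Step 1: flattening.* On $[0,m)$, the function $\Delta(y)=y-mF(y)$ has period $1/r$ and satisfies $|\Delta|\le1/r$. In particular, $q_F=1/m$ on $[1,m)$. Put

$$w_j=\min\{1,\ 4j/m,\ 4(m-1-j)/m\},\qquad 0\le j\le m-1.$$

In each cell $[j,j+1)$, replace a fraction $w_j$ of $F$ by the uniform measure of the same mass. The resulting distribution is $G_0(y)=F(y)+w_j\Delta(y)/m$ on that cell.

Since $w_0=w_{m-1}=0$, we have $q_{G_0}=q_F(1+v_0)$. Here $v_0=(w_j-w_{j-1})\Delta$ on $[j,j+1)$ for $1\le j\le m-1$, and $v_0=0$ elsewhere. Hence

$$Ev_0(S)=0,\qquad\|v_0\|_\infty\le\frac4{mr}\le\frac\theta{2K}.$$

*Step 2: bending.* At least $m/8$ cells have $j$ even and $w_j=1$. On these cells $G_0$ has density $1/m$. Divide each of them into $K$ equal blocks. On block $b$, let $t_b$ be the tent function with slopes $\pm\theta$ and height $\theta/(2K)$. For any signs $\sigma_b$,

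$$G_\sigma=G_0+m^{-1}\sum_b\sigma_bt_b$$

belongs to $\mathcal F_m$. With $v_b(s)=t_b(s)-t_b(s-1)$,

$$q_{G_\sigma}=q_F\Big(1+v_0+\sum_b\sigma_bv_b\Big).$$

The $v_b$ are nonzero on disjoint subsets of $[1,m)$. Each has mean zero and is bounded by $\theta/(2K)$.

Let $Z_b=\sum_iv_b(S_i)$, and take $\sigma_b$ to be its sign. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $n\le mK^3$,

$$\ell(G_\sigma)-\ell(F)\ge\Xi-\theta^2mK,\qquad \Xi=\sum_iv_0(S_i)+\sum_b|Z_b|.\tag{S.3}$$

*Step 3: the gain.* The variance of $Z_b$ is

$$\tau^2=\frac{\theta^2N}{6K^3}\ge\frac{\theta^2}{48}\ge\|v_b\|_\infty^2.$$

Therefore $EZ_b^4\le3\tau^4+\|v_b\|_\infty^2\tau^2\le4\tau^4$. Hölder's inequality gives

$$E|Z_b|\ge\tau^3/(EZ_b^4)^{1/2}\ge\tau/2\ge\theta/14,$$

so $E\Xi\ge\theta mK/112$. Changing one observation changes $\Xi$ by at most $2\theta/K$. By (iii),

$$\Pr(\Xi<\theta mK/224)\le\exp(-cm^2K^4/n)\le\exp(-cmK).$$

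Since $1/224\ge2\theta$, the lemma follows from (S.3). ∎

*Proof of Theorem 3.2.* For $u\le\eta/r$, the bound (S.2) is at most $A/u$ with $A=C_2m\sqrt\eta$, where $C_2$ is absolute. Put

$$\epsilon=(C_1A/n)^{1/3}=C_3\eta^{1/6}N^{-1/3}.$$

First fix $\eta\in(0,1/4)$ so that $2C_3^2\eta^{1/3}<\theta^2$. Then fix $C_0\ge16/\theta$ so large that (A1) implies $C_1\epsilon\le\eta/r$. By Lemma S.1(b), with probability at least $1-4\exp(-cmN^{1/3})$,

$$\sup\{\ell(G)-\ell(F):G\in\mathcal G_m,\ G(T^c)\le\eta\}\le2n\epsilon^2<\theta^2mN^{1/3}.$$

On the event of Lemma S.3, none of these $G$ can be a maximizer. Since every NPMLE lies in $\mathcal G_m$, this proves the first assertion.

If $V\le\eta/2$, the nonnegative 1-Lipschitz function $\varphi_r$ vanishes on the support of $F$ and exceeds $\eta/(2r)$ on $T^c$. This proves (3.5). ∎

**Remark.** Suppose that each advertisement, independently of everything else, shows $I$ with probability $\alpha>0$, and otherwise shows the output of a known Markov kernel applied to $S$. This covers noninformative merging of bands into longer ranges or half-lines. If the likelihood is maximized over $\mathcal G_m$, Theorem 3.2 holds with constants depending on $\alpha$.

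Indeed, a Markov kernel maps brackets to brackets without increasing their $h$-width, so Lemma S.2 is unchanged. In Lemma S.3, replace $v_0$ and $v_b$ by their conditional expectations given the new observation. The bounds on $|v_0|$ and $\sum_b|v_b|$ persist, and the variance of $Z_b$ is at least $\alpha\tau^2$. Thus $E|Z_b|\ge c(\alpha)\theta$, and the proof goes through with a smaller $\theta$.

### S.3. Proof of Theorem 3.1

*The midpoint.* Let $F_n$ be the empirical distribution of the unobserved salaries. Then $E\,D(F_n,F)\le m/(2\sqrt n)\le1/2$ and $D(\widehat F^{\rm mid},F_n)\le1/2$. If $Y=0$, the risk is $E|U-1/2|=1/4$. This proves (3.2).

*The binned estimator.* Write $\bar F=1-F$. For a bin $B$, telescoping gives

$$\Pr(S\ge j+1,\ \{S\}\in B)=\int_B\bar F(j+u)\,du.$$

Hence $E\widetilde F$ is the average of $F$ over each bin. For $y\in[j,j+1)$, the nonnegative variable $1-\widetilde F(y)$ has mean at most $\bar F(j)$ and variance at most $r_j\bar F(j)/n$. For every $F$ on $[0,\infty)$, it follows that

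$$E\,D(\widetilde F,F)\le\sum_{j\ge0}\frac{\Pr(j\le Y<j+1)}{r_j}+\sum_{j\ge0}\min\Big\{\sqrt{\frac{r_j\bar F(j)}n},\ 2\bar F(j)\Big\}.\tag{S.4}$$

On $\mathcal F_m$, with our choice of $r_j$, this is at most $3(m^2/n)^{1/3}$. Changing one observation changes $\widetilde F$ by at most $2m/n$ in $L^1$. By (iii),

$$\Pr\{D(\widetilde F,F)>3(m^2/n)^{1/3}+t\}\le\exp\{-nt^2/(2m^2)\}.\tag{S.5}$$

*The minimax lower bound.* Put $K=\lceil(n/m^2)^{1/3}\rceil$. Let $t_1,\ldots,t_K$ be tents with slopes $\pm1$ on the $K$ equal subintervals of $[1/4,3/4]$. Then $\int t_b=1/(16K^2)$ and $\int t_b^2=1/(96K^3)$.

Put $w_j=\min(j+1,m-j)/m$ for $-1\le j\le m$. Then $0\le w_j\le1$, $|w_j-w_{j-1}|\le1/m$ and $\sum_jw_j\ge m/4$. For $\sigma\in\{0,1\}^K$, define $F_\sigma\in\mathcal F_m$ by

$$F_\sigma(j+u)=\frac1m\Big(j+u+w_j\sum_b\sigma_bt_b(u)\Big),\qquad0\le j<m,\quad 0\le u\le1.$$

Changing one coordinate $\sigma_b$ changes $F_\sigma$ by at least $1/(64K^2)$ in $L^1$, on a set disjoint from those of the other coordinates. It changes the density of $S$ at $j+u$ by at most $t_b(u)/m^2$, for $0\le j\le m$. Where the two densities differ, the one with $\sigma_b=0$ is at least $1/(4m)$. Their squared Hellinger distance is therefore at most

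$$(m+1)\cdot4m\cdot\frac1{96m^4K^3}\le\frac1{12n}.$$

The corresponding $n$-sample laws are within $1/2$ in total variation. Assouad's lemma (Tsybakov 2009, Theorem 2.12) bounds the maximum risk below by $(K/4)/(64K^2)$. This proves (3.4).

*The upper bound for the NPMLE.* By (2.2) and the convexity of $D$, we have $D(\widehat F,F_n)\le1$. Thus the risk is at most $3/2$.

For $G\in\mathcal G_m$, integrate the absolute value of

$$G(y)-F(y)=\sum_{j\ge0}(q_G-q_F)(y-j)$$

over $[-1,m+1)$. This gives $D(G,F)\le(m+2)\|q_G-q_F\|_1\le6m\,h(q_G,q_F)$. By (S.1) and Lemma S.1(a), for all $m,n\ge1$,

$$\Pr\{D(\widehat F,F)>6m\epsilon\}\le4e^{-cn\epsilon^2}\qquad\text{whenever }\epsilon\ge C(m/n)^{1/3}.\tag{S.6}$$

Integrating gives $E\,D(\widehat F,F)\le C(m^4/n)^{1/3}$.

*The lower bound for the NPMLE.* Let $m\ge m_0$, where $m_0\ge8C_0^3$ is a large absolute constant. Take $r=\lceil C_0N^{1/3}/m\rceil$ and $V=0$. Since $N\ge m$, Assumption (A1) holds, and (3.5) has probability at least $1/2$. Moreover,

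$$\frac1r\ge\frac12\min\Big\{1,\frac{m}{C_0N^{1/3}}\Big\},\qquad\frac m{N^{1/3}}=\Big(\frac{m^4}n\Big)^{1/3}.$$

This proves (3.3) for $m\ge m_0$. For $m<m_0$, the lower bound follows from (3.4). ∎

### S.4. Proof of Theorem 3.3

Constants in this section may depend on $a$ and $L$.

(a) The first sum in (S.4) is at most $n^{-1/3}E(1+Y)=O(n^{-1/3})$. In the second sum, the terms with $j+1\le n^{1/3}$ contribute at most

$$Cn^{-1/3}\sum_j(j+1)^{-(1+a)/2}=O(n^{-1/3}).$$

The remaining terms have $r_j=1$, and contribute at most

$$C\sum_{i\ge1}\min\{n^{-1/2}i^{-a/2},\ i^{-a}\}=O(n^{1/a-1}).$$

(b) Suppose the ranges fall into groups contained in disjoint intervals, with $n_k$ ranges in group $k$. By (2.2), an NPMLE gives mass $n_k/n$ to the $k$th interval. The log-likelihood then separates, so

$$\widehat F=\sum_k\frac{n_k}n\widehat F^{(k)},\tag{S.7}$$

where $\widehat F^{(k)}$ is an NPMLE for group $k$ alone.

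Choose group $k\ge1$ with probability $\pi_k=(2^a-1)2^{-ak}$. In that group let $Y=2^{k+1}+J+V$. Here $J$ is uniform on $\{0,\ldots,2^k-1\}$, and the independent variable $V$ has a fixed $C^\infty$ density supported in $[0,\eta/2]$. This distribution has the stated smoothness and tail. The ranges of group $k$ lie in $(2^{k+1}-1,\ 3\cdot2^k+1)$, and these intervals are disjoint.

Let $k$ be the smallest index with $n\pi_k\le2^{4k}/(2C_0^3)$. For large $n$, we have $n\pi_k\asymp2^{4k}$ and $\pi_k\asymp n^{-a/(4+a)}$. With probability tending to one, $n\pi_k/2\le n_k\le2n\pi_k$. Group $k$ then satisfies (A1) with $m=2^k$ and $r=1$.

Condition on the group labels and apply Theorem 3.2. The function $\varphi_1$ is nonnegative, has period one, and vanishes on the support of $F$. Hence, with probability tending to one,

$$D(\widehat F,F)\ge\int\varphi_1\,d\widehat F\ge\frac{n_k}n\cdot\frac{\eta^2}2\ge\frac{\eta^2\pi_k}4.\qquad∎$$

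### S.5. Proof of Theorem 4.1

(a) Let $Y$ be uniform on $\{0,\ldots,m-1\}$, with distribution $F$. Let $\Pr(X_1=1\mid Y)$ equal $1/2+\delta/m$ on the upper half of the support and $1/2-\delta/m$ on the lower half. Then $F_{+1}\le F_{-1}$ and their means differ by $\delta$, so $\omega_1=\delta$. Let $X_2,\ldots,X_p$ be independent Bernoulli$(m^{-2})$ variables, independent of everything else.

By Chernoff's bound, with probability tending to one, every group $\{i:X_{ik}=1\}$ with $k\ge2$ has size in $[m^3/2,2m^3]$, and all other groups have size at least $n/3$. For each word we condition on its labels, and we then take a union bound over words.

In each large group, (S.6) shows that the NPMLE has error $O(m^{-1/3})$, except with probability $4\exp(-cm^{7/3})$. In each small group, Theorem 3.2 applies with $r=1$ and $N\asymp m^2$. It gives $D(\widehat F_{+k},F)\ge4\delta$, except with probability $5\exp(-cm^{5/3})$. Since $\log p=o(m)$, the triangle inequality yields

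$$\widehat\omega_1\le\delta+o_P(1),\qquad\min_{k\ge2}\widehat\omega_k\ge4\delta-o_P(1).$$

Thus ADD-SIS ranks $X_1$ last.

By (S.5), the binned estimator in any group has error at most $3(2/m)^{1/3}+t$, except with probability $e^{-mt^2/4}$. It therefore estimates all the $\omega_k$ uniformly to within $o_P(1)$, and ranks $X_1$ first.

For midpoints, a group of size $n'$ has an empirical distribution whose mean $D$-distance from its expectation is at most $(m+1)/(2\sqrt{n'})$. One observation changes this distance by at most $(m+1)/n'$. By (iii), all these distances are uniformly $o_P(1)$. For $k\ge2$, the two expected distributions coincide. For $k=1$, their means differ by $\delta$, so they are at distance at least $\delta$. Hence midpoints also rank $X_1$ first.

(b) Let $F_{-1}$ be uniform on $\{0,\ldots,m-1\}$. Obtain $F_{+1}$ by moving the atom at $kl-1$ to $kl-2$, for $k=1,\ldots,l^2$. Then $\omega_1=l^2/m=1/l$. Theorem 3.2 with $r=1$ gives $\int\varphi_1\,d\widehat F_{-1}\ge\eta^2/2$ with probability tending to one.

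The ranges drawn from $F_{+1}$ fall into $l^2$ groups, contained in the disjoint intervals $((k-1)l-1,\ kl-1)$. With probability tending to one, each group has of order $l^7$ observations. Conditionally on the labels, (S.6) with $l$ in place of $m$ bounds the expected error of each group's NPMLE by $C(l^4/l^7)^{1/3}=C/l$.

Since $\varphi_1$ is 1-Lipschitz and vanishes on the integers, (S.7) gives $\int\varphi_1\,d\widehat F_{+1}=o_P(1)$. Consequently,

$$\widehat\omega_1\ge\int\varphi_1\,d(\widehat F_{-1}-\widehat F_{+1})\ge\eta^2/2-o_P(1).\qquad∎$$

## References

Birgé, L. (1999), "Interval Censoring: A Nonasymptotic Point of View," *Mathematical Methods of Statistics*, 8, 285–298.

Birgé, L., and Massart, P. (1993), "Rates of Convergence for Minimum Contrast Estimators," *Probability Theory and Related Fields*, 97, 113–150.

Chatterjee, S. (2014), "A New Perspective on Least Squares under Convex Constraint," *The Annals of Statistics*, 42, 2340–2381.

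Groeneboom, P., and Jongbloed, G. (2025), "Nonparametric Estimation in Uniform Deconvolution and Interval Censoring," arXiv:2504.14555.

Groeneboom, P., and Wellner, J. A. (1992), *Information Bounds and Nonparametric Maximum Likelihood Estimation*, Basel: Birkhäuser.

Kur, G., Gao, F., Guntuboyina, A., and Sen, B. (2024), "Convex Regression in Multidimensions: Suboptimality of Least Squares Estimators," *The Annals of Statistics*, 52, 2791–2815.

Kur, G., Putterman, E., and Rakhlin, A. (2023), "On the Variance, Admissibility, and Stability of Empirical Risk Minimization," arXiv:2305.18508.

Law, C. G., and Brookmeyer, R. (1992), "Effects of Mid-Point Imputation on the Analysis of Doubly Censored Data," *Statistics in Medicine*, 11, 1569–1578.

Maathuis, M. H., and Wellner, J. A. (2008), "Inconsistency of the MLE for the Joint Distribution of Interval-Censored Survival Times and Continuous Marks," *Scandinavian Journal of Statistics*, 35, 83–103.

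McDiarmid, C. (1989), "On the Method of Bounded Differences," in *Surveys in Combinatorics*, Cambridge: Cambridge University Press, pp. 148–188.

Tang, R., Banerjee, M., and Kosorok, M. R. (2012), "Likelihood Based Inference for Current Status Data on a Grid: A Boundary Phenomenon and an Adaptive Inference Procedure," *The Annals of Statistics*, 40, 45–72.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Turnbull, B. W. (1976), "The Empirical Distribution Function with Arbitrarily Grouped, Censored and Truncated Data," *Journal of the Royal Statistical Society*, Series B, 38, 290–295.

van de Geer, S. (1996), "Rates of Convergence for the Maximum Likelihood Estimator in Mixture Models," *Journal of Nonparametric Statistics*, 6, 293–310.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

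Wong, W. H., and Shen, X. (1995), "Probability Inequalities for Likelihood Ratios and Convergence Rates of Sieve MLEs," *The Annals of Statistics*, 23, 339–362.

Xiong, Y., Ju, N. P., and Rao, V. (2026), "Statistical Properties of Nonparametric MLE under Laplace Noise," arXiv:2608.25997.

Yu, Q., Schick, A., Li, L., and Wong, G. Y. (1998), "Asymptotic Properties of the GMLE with Case 2 Interval-Censored Data," *Statistics & Probability Letters*, 37, 223–228.

Zhong, W., Qian, C., Liu, W., Zhu, L., and Li, R. (2023), "Feature Screening for Interval-Valued Response with Application to Study Association between Posted Salary and Required Skills," *Journal of the American Statistical Association*, 118, 805–817.
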